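\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\go}{\gamma_{\mathrm{o}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nuc}[1]{\|#1\|_{S_1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{How Many Tasks Can Share an Orthonormal Update?\\ The Price of Orthonormality in Multitask Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
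Multi-objective optimization (MOO) looks for an update that decreases every task loss, while Muon-type optimizers look for an update whose singular values all equal one. Recent methods such as MOON combine the two, but their derivation needs the optimally weighted gradient to have full rank, and without this it is unclear whether an orthonormal common descent direction exists. We answer this question for $m$ tasks and a $p\times q$ layer with $p\ge q\ge2$. Apart from two small cases, such a direction exists at every point that is not Pareto stationary if and only if $m\le p-1$. We then study the \emph{price of orthonormality}, the worst-case fraction of the steepest common descent rate that is lost. We compute it exactly for layers with $p\ge 2q$, and within a factor of three in general. For $n\times n$ layers it is $(1+o(1))\lfloor\sqrt{m-1}\rfloor/n$ whenever $n-m\gg\sqrt n$. For any number of tasks the additive loss on such layers is $\mathcal O((\log m/n)^{1/3})$ times the gradient scale, and this order is attained. Finally, every second-order critical point of a soft-minimum objective over orthonormal matrices obeys bounds of the same orders. This gives a polynomial-time method whose updates are exactly orthonormal and decrease all losses at every step.
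\end{abstract}

\section{Introduction}

Gradient manipulation methods for multitask learning are built on one fact: unless the current point is Pareto stationary, some direction decreases all losses at once \cite{fliege,sener}. Matrix-aware optimizers are built on another: for a single loss, steepest descent in the spectral norm follows the polar factor of the gradient, which has orthonormal columns \cite{bernstein,muon}.

Zhou et al.\ \cite{moon} joined the two in MOON. They choose task weights that minimize the nuclear norm of the weighted gradient and move along its polar factor. If the minimizer has full rank, this is the steepest common descent direction. However, nuclear-norm minimization favors rank deficiency. With only two tasks, and in every dimension, it can happen that the polar factor of \emph{every} weighted gradient increases one of the losses (Section~\ref{sec:toy}). The convergence theorems for MOON and for the related method of \cite{chayti} concern stationarity, and so they do not exclude this.

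The example raises a question that comes before any choice of weights. \emph{Is an orthonormal update compatible with decreasing all tasks, and how much descent does it give up?} Orthonormal matrices are the extreme points of the spectral ball, and a max--min problem need not be solved at an extreme point. For sign updates, the extreme points of the cube, two tasks already make common descent impossible in any dimension. For matrices, known results show that nothing is lost when $m\le p-q+1$ \cite{songxia}, which on a square layer means one task. Convexity of planar images of the rotation group \cite{lau,rsw} handles two tasks, and that convexity fails in dimension three.

We show that the number of tasks can in fact grow to the width of the layer, and that the loss stays small almost all the way. The reason is curvature. At a local optimum, $m$ tasks can block only $m-1$ directions of motion. A singular value that points the wrong way, or falls short of one, can be improved by rotating it against any of about $p$ partners, and the tasks cannot block them all.

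Our main contributions are: \textbf{(1)} We find the threshold $m\le p-1$ for orthonormal common descent and bound its price from both sides. The bounds coincide for tall layers and agree to leading order for square ones (Theorem~\ref{thm:price}, Corollary~\ref{cor:price}). \textbf{(2)} Beyond the threshold we determine the optimal order of the additive loss (Theorem~\ref{thm:many}), and we show that deciding existence becomes NP-hard (Proposition~\ref{prop:hard}). \textbf{(3)} We prove that local search over orthonormal matrices attains bounds of the same orders. It yields a method that decreases every loss at every step and reaches $\epsilon$-Pareto stationarity in $\mathcal O(\epsilon^{-2})$ updates (Theorems~\ref{thm:landscape} and~\ref{thm:conv}).

\section{Background}

\paragraph{Multi-Objective Optimization.}
Let $\ell^1,\dots,\ell^m:\R^{p\times q}\to\R$ be differentiable losses with $m\ge2$. After transposing if needed, $p\ge q$, and we assume $q\ge2$. Fix a parameter $\Theta$ and write $G_i=\nabla\ell^i(\Theta)$ and $G(z)=\sum_iz_iG_i$ for $z$ in the simplex $\Delta_m$. The point $\Theta$ is \emph{Pareto stationary} if $G(z)=0$ for some $z\in\Delta_m$. The \emph{margin} of a direction $W$ is
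\[
\phi(W)=\min_{i\in[m]}\ip{G_i}{W}.
\]
If $\phi(W)>0$, a short step along $-W$ decreases every loss, and we call $W$ a \emph{common descent direction}.

\paragraph{Steepest Descent in the Spectral Norm.}
Write $\|\cdot\|_{S_\infty}$, $\nuc{\cdot}$ and $\|\cdot\|_F$ for the spectral, nuclear and Frobenius norms. Let $\Ball=\{W\in\R^{p\times q}:\|W\|_{S_\infty}\le1\}$ and $\St=\{Q\in\R^{p\times q}:Q^\top Q=I_q\}$. We compare
\[
\gamma=\max_{W\in\Ball}\phi(W)=\min_{z\in\Delta_m}\nuc{G(z)}
\qquad\text{with}\qquad
\go=\max_{Q\in\St}\phi(Q).
\]
The second expression for $\gamma$ comes from the minimax theorem. It is the stationarity measure of \cite{moon}, and it vanishes exactly at Pareto stationary points. The number $\go\le\gamma$ is the best rate that any orthonormal update can achieve, however it is computed.

\begin{definition}
The \emph{price of orthonormality} $\pi=\pi(m,p,q)$ is the supremum of $1-\go/\gamma$ over all $G_1,\dots,G_m\in\R^{p\times q}$ with $\gamma>0$.
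\end{definition}

Repeating a task shows that $\pi$ is nondecreasing in $m$. Throughout, logarithms are natural and
\[
k=m-1,\qquad \delta=p-q,\qquad d=\max\{j\in\mathbb Z_{\ge0}:j(j+\delta)\le k\}.
\]
For square layers, $d=\lfloor\sqrt{m-1}\rfloor$.

\section{The Price of Orthonormality}

Our main result describes $\pi$ in three regimes. Part (a) is due to Song and Xia \cite{songxia} and is included to complete the picture.

\begin{theorem}[Price of Orthonormality]\label{thm:price}
\leavevmode
\begin{enumerate}
\item[(a)] If $m\le p-q+1$, then $\pi=0$.
\item[(b)] Let $p-q+2\le m\le p-1$. If $p=q$, assume also that $m\notin\{3,5\}$. Put $w_1=p-k$ and $w_j=p-k/j-(j+1)/2$ for $2\le j\le d$. Then all $w_j$ exceed $1$, and
\[
\max_{1\le j\le d}\frac{j}{p-\lfloor k/j\rfloor}\;\le\;\pi\;\le\;1-\prod_{j=1}^d\Bigl(1-\frac1{w_j}\Bigr).
\]
\item[(c)] If $m\ge p$, there are gradients with $\gamma>0$ and $\go\le0$.
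\end{enumerate}
\end{theorem}

The lower bound in (b) also holds in the excluded cases, and there the upper bound for $m+1$ tasks applies whenever $m+1\le p-1$. The proof is in Appendices~\ref{app:upper} and~\ref{app:lower}. It starts from a steepest direction with at most $d$ singular values below one. It then raises the sum of the singular values one unit at a time, and shows that the $j$th unit from the end costs at most a $1/w_j$ fraction of the margin.

\begin{corollary}\label{cor:price}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose $(m,p,q)$ is neither $(3,4,4)$ nor $(5,6,6)$. Then all gradients with $\gamma>0$ admit an orthonormal common descent direction if and only if $m\le p-1$.
\item[(ii)] If $p\ge2q$ and $p-q+2\le m\le p-1$, then $\pi=1/(p-m+1)$ exactly.
\item[(iii)] Under the hypotheses of Theorem~\ref{thm:price}(b), $\pi_0\le\pi\le3\pi_0$, where $\pi_0=\max\{1/(p-m+1),\,d/p\}$.
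\item[(iv)] If $p=q=n\to\infty$ and $(n-m)/\sqrt n\to\infty$, then $\pi=(1+o(1))\lfloor\sqrt{m-1}\rfloor/n$.
\end{enumerate}
\end{corollary}

\paragraph{Remark: Comparison with sign updates.}
With $40$ tasks on a $4096\times4096$ layer, some orthogonal matrix achieves more than $99.85\%$ of the steepest common descent rate, whatever the gradients are. Nothing similar holds for the cube. The gradients $(2,1,0,\dots,0)$ and $(-2,1,0,\dots,0)$ have a common descent direction, but every sign vector has margin at most $-1$.

\medskip
For $m\ge p$ no positive fraction of $\gamma$ can be guaranteed. The additive loss nevertheless stays small until $m$ is exponential in $p$. Define
\[
\mathcal E=\min\Bigl\{1,\ \Bigl(\frac{\log m}{p}\Bigr)^{1/3},\ \Bigl(\frac{\log m}{p-q}\Bigr)^{1/2}\Bigr\},
\]
omitting the last entry when $p=q$.

\begin{theorem}[Many Tasks]\label{thm:many}
If $\nuc{G_i}\le H$ for all $i$, then $\gamma-\go\le14H\mathcal E$. If $m\ge2p^4$, there are such gradients with $\gamma\ge H/2$ and $\gamma-\go\ge H\mathcal E/32$.
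\end{theorem}

Appendix~\ref{app:many} contains the proof. The threshold in Corollary~\ref{cor:price}(i) also marks a change in computational complexity. Below it, testing $\go>0$ is the same as testing $\gamma>0$, which is a linear feasibility problem. Slightly above it, the test is hard (Appendix~\ref{app:hard}).

\begin{proposition}\label{prop:hard}
For every fixed $c>0$, deciding whether $\go>0$ for $m\le n+n^c$ integer $n\times n$ gradients is strongly NP-hard, even under the promise that $\gamma>0$.
\end{proposition}

\subsection{Computing the Update}

Since polar factors of weighted gradients can fail, we search over $\St$ directly. For $\beta>0$ define the soft minimum and its task weights by
\begin{equation}\label{eq:soft}
f(W)=-\frac1\beta\log\sum_{i=1}^me^{-\beta\ip{G_i}{W}},\qquad
z_i(W)=\frac{e^{-\beta\ip{G_i}{W}}}{\sum_le^{-\beta\ip{G_l}{W}}}.
\end{equation}
For $Q\in\St$ and a skew-symmetric $p\times p$ matrix $S$, let $h_S(\eta)=f(e^{\eta S}Q)$. We call $Q$ \emph{$\zeta$-critical} if
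\[
h_S'(0)\le\zeta\|S\|_F\quad\text{and}\quad h_S''(0)\le\zeta\|S\|_F^2\qquad\text{for all skew-symmetric }S.
\]
Every local maximizer of $f$ on $\St$ is $0$-critical. Algorithm~\ref{alg} finds a $\zeta$-critical point by the standard alternation of gradient and curvature steps (see, e.g., \cite{bac}). Each iteration evaluates one matrix exponential and solves at most one symmetric eigenvalue problem of order $\binom p2$. We treat these operations as exact.

\begin{algorithm}[t]
\caption{Orthonormal max--min ascent}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} gradients with $\nuc{G_i}\le H$, parameters $\beta>0$ and $0<\zeta\le H$, any $Q\in\St$.
\STATE $K\leftarrow H(1+\beta H)(1+2\beta H)$.
\LOOP
\STATE $G\leftarrow G(z(Q))$ and $\Omega\leftarrow\frac12(GQ^\top-QG^\top)$.
\IF{$\|\Omega\|_F>\zeta$}
\STATE $S\leftarrow\Omega/\|\Omega\|_F$.
\ELSIF{the quadratic form $S\mapsto h_S''(0)$ has an eigenvalue above $\zeta$}
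\STATE $S\leftarrow$ a corresponding eigenvector with $\|S\|_F=1$ and $\ip{\Omega}{S}\ge0$.
\ELSE
\RETURN $Q$.
\ENDIF
\STATE $Q\leftarrow e^{(\zeta/K)S}Q$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

For $m\le p-1$ define
\begin{equation}\label{eq:theta}
\theta=\max\Bigl\{\frac{2r}{p-s}\ :\ r,s\in\mathbb Z,\ r\ge1,\ s\ge\delta,\ \binom r2+rs\le k\Bigr\},
\end{equation}
with $\theta=0$ if there is no such pair. Lemma~\ref{lem:theta} shows that $\theta\le\max\{2/(p-m+1),\,8\sqrt m/p\}$, that $\theta\le12\pi$ when $m\ge p-q+2$, and that $\theta<1$ when $p\ge7$ and $m\le p-2$.

\begin{theorem}[Every Critical Point Is Good]\label{thm:landscape}
Let $\nuc{G_i}\le H$ for all $i$, let $\zeta\ge0$, and let $Q$ be $\zeta$-critical. Put $e=13q\zeta+(\log m)/\beta$.
\begin{enumerate}
\item[(i)] If $m\le p-1$ and $\theta\le1$, then $\phi(Q)\ge(1-\theta)\gamma-e$.
\item[(ii)] For every $m$ and every integer $0\le R\le q-1$ with $R+\delta\ge1$,
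\[
\phi(Q)\ge\gamma-\frac{2RH}{p-1}-\frac{4\beta H^2}{R+\delta}-e.
\]
\end{enumerate}
Algorithm~\ref{alg} returns a $\zeta$-critical point after at most $6HK^2/\zeta^3$ steps.
\end{theorem}

The price is defined through global optima of a nonconvex problem. Part (i) says that second-order critical points lose at most twelve times as much. The proof in Appendix~\ref{app:landscape} uses only rotations of one matrix at fixed task weights. It therefore also covers networks with several blocks, normed by the largest spectral norm: part (i) holds with $\theta$ replaced by its maximum over the blocks and $q$ by its sum.

\begin{theorem}[Monotone Convergence]\label{thm:conv}
Let $p\ge7$, $m\le p-2$, $\kappa=1-\theta>0$ and $\epsilon>0$. Suppose that $\nuc{\nabla\ell^i(\Theta)-\nabla\ell^i(\Theta')}\le L\|\Theta-\Theta'\|_{S_\infty}$ for all $i,\Theta,\Theta'$, and that $\Gamma=\min_i(\ell^i(\Theta_1)-\inf\ell^i)$ is finite. At $\Theta_t$, compute $Q_t$ by Algorithm~\ref{alg} with $\beta=4\log m/(\kappa\epsilon)$ and $\zeta=\kappa\epsilon/(52q)$. Stop if $\phi(Q_t)<\kappa\epsilon/2$, and otherwise set
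\[
\Theta_{t+1}=\Theta_t-\frac{\kappa\epsilon}{2L}\,Q_t.
\]
Then every update decreases every loss by at least $\kappa^2\epsilon^2/(8L)$. After at most $8L\Gamma/(\kappa\epsilon)^2$ updates, the method stops at a point with $\gamma<\epsilon$.
\end{theorem}

\section{Related Work}

\paragraph{Multi-objective optimization in matrix geometry.}
Steepest common descent goes back to Fliege and Svaiter \cite{fliege} and was brought to deep multitask learning in \cite{sener}. Zhou et al.\ \cite{moon} derived the spectral version and its nuclear-norm dual. Chayti et al.\ \cite{chayti} treat general norms. They point out, with a counterexample for the sign oracle, that good task weights do not certify descent on each task. The authors of \cite{delve} argue that Muon balances tasks implicitly. These papers analyze particular update rules, whereas Theorems~\ref{thm:price} and~\ref{thm:many} concern all orthonormal updates.

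\paragraph{Linear problems over orthonormal matrices.}
The closest work is that of Song and Xia \cite{songxia}. They prove that relaxing $\St$ to $\Ball$ is exact under at most $p-q$ linear constraints. With one constraint fewer, and under a constraint qualification, they show that second-order conditions imply global optimality. Their $3\times2$ and $3\times3$ counterexamples are the smallest instances of the construction in Lemma~\ref{lem:example}, and our hardness proof adapts their encoding of signs by a unit vector. Planar linear images of the rotation group are convex for $n\ge3$ \cite{lau,rsw}. Ramachandran et al.\ \cite{rsw} show that this fails in dimension three, and prove convexity for specially structured constraints. We are not aware of earlier sharp approximation ratios for a growing number of arbitrary constraints beyond the range of exactness.

\paragraph{Techniques.}
Lemma~\ref{lem:face} is the face-counting argument of Barvinok \cite{barvinok} and Pataki \cite{pataki}, which also produces a $\sqrt m$ term in multi-criteria PCA \cite{fairpca}. Bounding the index of a Lagrangian Hessian by the number of constraints is classical in geometric control \cite[Chapter 20]{agrachev}, and related dimension counts underlie landscape results for Burer--Monteiro factorizations \cite{bvb}. Second-order steps on a regularized maximum are used for discrepancy in \cite{pesenti}. Our additions are the penalty that removes one unit of singular-value defect at a time, and the level-by-level count that turns an index bound into sharp estimates.

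\section{A Toy Case}\label{sec:toy}

Let $p=q=n\ge2$ and take
\[
G_1=\diag\bigl(4,\tfrac{3}{n-1}I_{n-1}\bigr),\qquad G_2=\diag\bigl(-4,-\tfrac1{n-1}I_{n-1}\bigr).
\]
For a direction $W$, let $a=W_{11}$ and let $b$ be the mean of the other diagonal entries. The two tasks decrease at rates $4a+3b$ and $-4a-b$. These average to $b\le1$, and $(a,b)=(-\frac12,1)$ makes both equal to one, so $\gamma=1$.

With weight $z$ on the first task, the weighted gradient is $\diag(8z-4,\frac{4z-1}{n-1}I_{n-1})$. Its compact polar factor behaves as follows.
\begin{center}
\begin{tabular}{lccccc}
\toprule
& $z<\frac14$ & $z=\frac14$ & $\frac14<z<\frac12$ & $z=\frac12$ & $z>\frac12$\\
\midrule
$(a,b)$ & $(-1,-1)$ & $(-1,0)$ & $(-1,1)$ & $(0,1)$ & $(1,1)$\\
margin & $-7$ & $-4$ & $-1$ & $-1$ & $-5$\\
\bottomrule
\end{tabular}
\end{center}
Completing the two singular cases to orthogonal matrices also leaves the margin at most $-1$. So no weighting rule avoids the conflict. This is consistent with \cite{moon}, since the optimal weight $z=\frac12$ violates the full-rank hypothesis made there.

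Now take a reflection with diagonal $(a,-a)$ on the first two coordinates and the identity on the rest, where $a=-(n-2)/(2n-3)$. This orthogonal matrix has $b=-2a$, and its margin is $1-1/(2n-3)$. For $n\ge3$ it decreases both tasks, by mixing two singular directions that every weighted gradient keeps apart.

\section{Conclusion}

We have determined when a set of tasks can share an orthonormal update. The limit is the width of the layer. Well below it, the update gives up only a fraction of about $\sqrt m/n$ of the steepest rate on an $n\times n$ layer. Above it, the additive loss remains small for subexponentially many tasks. In these regimes, the large failures of orthonormalized gradient manipulation come from restricting the update to polar factors of weighted gradients, and local search over orthonormal matrices avoids them.

\begin{thebibliography}{99}\small
\bibitem{agrachev} A.~Agrachev and Y.~Sachkov. \emph{Control Theory from the Geometric Viewpoint}. Springer, 2004.
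\bibitem{barvinok} A.~Barvinok. Problems of distance geometry and convex properties of quadratic maps. \emph{Discrete Comput. Geom.}, 13, 1995.
\bibitem{bernstein} J.~Bernstein and L.~Newhouse. Old optimizer, new norm: An anthology. arXiv:2409.20325, 2024.
\bibitem{bac} N.~Boumal, P.-A.~Absil, and C.~Cartis. Global rates of convergence for nonconvex optimization on manifolds. \emph{IMA J. Numer. Anal.}, 39, 2019.
\bibitem{bvb} N.~Boumal, V.~Voroninski, and A.~Bandeira. Deterministic guarantees for Burer--Monteiro factorizations of smooth semidefinite programs. \emph{Comm. Pure Appl. Math.}, 73, 2020.
\bibitem{chayti} E.~M.~Chayti, A.~Mirrokni, and M.~Jaggi. Geometry-aware multi-objective optimization: Norm-constrained oracles with entropic weight updates. arXiv:2610.13773, 2026.
\bibitem{fliege} J.~Fliege and B.~F.~Svaiter. Steepest descent methods for multicriteria optimization. \emph{Math. Methods Oper. Res.}, 51, 2000.
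\bibitem{gj} M.~Garey and D.~Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{muon} K.~Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
\bibitem{lau} P.-S.~Lau, T.-W.~Ng, and N.-K.~Tsing. Convexity and star-shapedness of real linear images of special orthogonal orbits. \emph{Linear Algebra Appl.}, 507, 2016.
\bibitem{pataki} G.~Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. \emph{Math. Oper. Res.}, 23, 1998.
\bibitem{pesenti} L.~Pesenti and A.~Vladu. Discrepancy minimization via regularization. \emph{SODA}, 2023.
\bibitem{rsw} A.~Ramachandran, K.~Shu, and A.~L.~Wang. Hidden convexity, optimization, and algorithms on rotation matrices. arXiv:2304.08596, 2023.
\bibitem{sener} O.~Sener and V.~Koltun. Multi-task learning as multi-objective optimization. \emph{NeurIPS}, 2018.
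\bibitem{songxia} M.~Song and Y.~Xia. Linear programming on the Stiefel manifold. \emph{SIAM J. Optim.}; arXiv:2301.06918.
\bibitem{fairpca} U.~Tantipongpipat, S.~Samadi, M.~Singh, J.~Morgenstern, and S.~Vempala. Multi-criteria dimensionality reduction with applications to fairness. \emph{NeurIPS}, 2019.
\bibitem{moon} S.~Zhou, K.~Lyu, L.~Zhang, R.~Wang, and Y.~Sun. MOON: Multi-objective orthonormalized updates for multitask learning. arXiv:2608.11749, 2026.
\bibitem{delve} Z.~Zhou, L.~Cao, P.~Wu, P.~Zhao, and C.~Miao. Delve into the applicability of advanced optimizers for multi-task learning. arXiv:2604.08939, 2026.
\end{thebibliography}

\appendix
\section{Missing Proofs}

\subsection{Basic Tools}

\paragraph{The soft minimum.}
Fix $W$, and let $z=z(W)$ and $G=G(z)$ as in \eqref{eq:soft}. Since $f(W)=\ip{G}{W}+\beta^{-1}\sum_iz_i\log z_i$, we have
\begin{equation}\label{eq:sandwich}
\phi(W)-\frac{\log m}\beta\;\le\;\ip GW-\frac{\log m}\beta\;\le\; f(W)\;\le\;\phi(W).
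\end{equation}
Along a smooth curve through $W$ with velocity $W'$ and acceleration $W''$, the derivatives of $f$ are
\begin{equation}\label{eq:deriv}
f'=\ip G{W'},\qquad f''=\ip G{W''}-\beta\Var_{i\sim z}\ip{G_i}{W'}.
\end{equation}
The variance vanishes when all the numbers $\ip{G_i}{W'}$ are equal, which is a system of $k$ linear equations in $W'$.

\paragraph{Levels.}
For $\lambda\in\R^p$ and $\tau>0$ define
\[
r(\tau)=\#\{a:\lambda_a<-\tau\},\qquad u(\tau)=\#\{a:\lambda_a>\tau\},\qquad s(\tau)=p-r(\tau)-u(\tau).
\]
Let $N(\lambda)$ be the number of pairs $a<b$ with $\lambda_a+\lambda_b<0$, and write $y_-=\max\{-y,0\}$. In our applications $\lambda$ has at least $\delta$ zero entries, so $s(\tau)\ge\delta$.

\begin{lemma}\label{lem:levels}
For every $\tau>0$ we have $\binom{r(\tau)}2+r(\tau)s(\tau)\le N(\lambda)$. Moreover, integrating over $\tau\in(0,\infty)$,
\[
\sum_a\lambda_a=\int(u-r),\qquad\sum_a|\lambda_a|=\int(u+r),\qquad\sum_{a<b}(\lambda_a+\lambda_b)_-=\int r(r-1+s).
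\]
\end{lemma}

\begin{proof}
An entry below $-\tau$ has a negative sum with any other entry that is at most $\tau$. This gives the first claim. Let $\chi_\tau(y)=\operatorname{sign}(y)\mathbf 1_{|y|>\tau}$, so that $y=\int\chi_\tau(y)$. The first two identities follow. Since $\chi_\tau$ is odd and nondecreasing, $\chi_\tau(\lambda_a)+\chi_\tau(\lambda_b)$ is either zero or has the sign of $\lambda_a+\lambda_b$. Hence $(\lambda_a+\lambda_b)_-=\int(\chi_\tau(\lambda_a)+\chi_\tau(\lambda_b))_-$. Summing the integrand over all pairs gives $2\binom r2+rs$.
\end{proof}

We will use the identity
\begin{equation}\label{eq:identity}
\binom r2+rs-(2r+s-2)=\frac{(r-1)(r-4+2s)}2.
\end{equation}
For integers $r\ge1$ and $s\ge0$, the right side is nonnegative unless $s=0$ and $r\in\{2,3\}$, when it equals $-1$.

\begin{lemma}\label{lem:count}
Assume the hypotheses of Theorem~\ref{thm:price}(b). Then $w_1\ge2$, and $w_j\ge(p-1)/2>1$ for $2\le j\le d$. If integers $1\le j\le d$, $r\ge j$ and $s\ge\delta$ satisfy
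\[
\binom{j+1}2+\binom r2+rs\le k,
\]
then $p-2r-s\ge w_j-j$.
\end{lemma}

\begin{proof}
Since $k\le p-2$, we have $w_1\ge2$. If $2\le j\le d$, then $2\le j\le\sqrt k$ and $p\ge6$. By convexity in $j$,
\[
k/j+j/2\le\max\{k/2+1,\;3\sqrt k/2\}=k/2+1.
\]
Thus $w_j\ge p-k/2-3/2\ge(p-1)/2$.

For the last claim, first let $j=1$. We need $2r+s-1\le k$. By \eqref{eq:identity}, this can fail only if $s=0$, $r\in\{2,3\}$ and $k=1+\binom r2$. That would mean $p=q$ and $m\in\{3,5\}$, which is excluded.

Now let $j\ge2$ and write $r=j+t$. Then $\binom{j+1}2+\binom r2=j^2+jt+\binom t2$ and $rs\ge js$. Therefore $k/j\ge j+t+s+t(t-1)/(2j)$, and
\[
2r+s-j=j+2t+s\le\frac kj+\frac{t(2j+1-t)}{2j}\le\frac kj+\frac{j+1}2.
\]
The last step holds because $t(2j+1-t)\le j(j+1)$ for every integer $t$.
\end{proof}

\subsection{Upper Bounds in Theorem~\ref{thm:price}}\label{app:upper}

Fix gradients with $\gamma>0$. The \emph{defect} of $W\in\Ball$ is $x(W)=q-\nuc W$. It is nonnegative and vanishes exactly on $\St$. Define
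\[
\gamma_j=\max\{\phi(W):W\in\Ball,\ x(W)\le j\},
\]
so that $\gamma_0=\go$. We prove two lemmas and then the theorem.

\begin{lemma}\label{lem:face}
We have $\gamma_d=\gamma$.
\end{lemma}

\begin{proof}
Let $W$ be an extreme point of the compact convex set of maximizers of $\phi$ on $\Ball$. Suppose it has $D$ singular values below one. In suitable orthonormal bases, $W=I_{q-D}\oplus W_0$, where $W_0$ is $(D+\delta)\times D$ and $\|W_0\|_{S_\infty}<1$.

If $D(D+\delta)>k$, there is a nonzero $P$ supported on the block of $W_0$ for which all $\ip{G_i}P$ equal one number $c$. For small $\eta>0$, the matrices $W\pm\eta P$ lie in $\Ball$ and have margins $\gamma\pm\eta c$. Optimality forces $c=0$, which contradicts extremality. Hence $x(W)\le D\le d$.
\end{proof}

The next lemma is the main step. For $1\le j\le d$ and $\mu\ge0$ put
\[
\psi(\mu)=\max_{W\in\Ball}\bigl\{\phi(W)-\mu\,(x(W)-j+1)_+\bigr\},
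\]
where $y_+=\max\{y,0\}$.

\begin{lemma}\label{lem:dichotomy}
Assume the hypotheses of Theorem~\ref{thm:price}(b). For every $\mu>0$, either $\psi(\mu)=\gamma_{j-1}$ or $\psi(\mu)\ge\mu(w_j-1)$.
\end{lemma}

\begin{proof}
Fix $\beta,\nu>0$, and let $W$ maximize
\[
F(W)=f(W)-\mu\,(x(W)-j+1)_++\nu\|W\|_F^2
\]
over $\Ball$. If $x(W)\le j-1$, then \eqref{eq:sandwich} gives
\begin{equation}\label{eq:alt1}
\gamma_{j-1}\le\psi(\mu)\le F(W)+\frac{\log m}\beta\le\gamma_{j-1}+\nu q+\frac{\log m}\beta.
\end{equation}
Suppose from now on that $x(W)>j-1$. Near $W$, the function $F$ equals $f+\mu\nuc\cdot+\nu\|\cdot\|_F^2$ up to a constant. Let $z=z(W)$ and $G=G(z)$.

\emph{Step 1: $W$ has rank $q$.} Otherwise there are unit vectors $y,v$ with $W^\top y=0$ and $Wv=0$. For $|\eta|\le1$ the matrix $W+\eta yv^\top$ lies in $\Ball$, and its nuclear norm is $\nuc W+|\eta|$. So $F$ changes by $\mu|\eta|+\eta\ip G{yv^\top}+O(\eta^2)$. This is positive for small $\eta$ of a suitable sign, a contradiction.

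\emph{Step 2: $G$ and $W$ are simultaneously diagonal.} Left and right rotations preserve singular values, so the derivative of $f$ along them vanishes. By \eqref{eq:deriv}, both $GW^\top$ and $W^\top G$ are symmetric. Choose bases in which $W=\bigl[\begin{smallmatrix}\Sigma\\0\end{smallmatrix}\bigr]$ with $\Sigma=\diag(\sigma)\succ0$, and write $G=\bigl[\begin{smallmatrix}X\\Y\end{smallmatrix}\bigr]$. The symmetry conditions give $Y=0$ and
\[
X_{ab}\sigma_b=X_{ba}\sigma_a,\qquad\sigma_aX_{ab}=\sigma_bX_{ba}.
\]
Adding these shows that $X$ is symmetric, and then $X$ commutes with $\Sigma$. After a further change of bases, $X=\Lambda=\diag(\lambda_1,\dots,\lambda_q)$. Append $\delta$ zeros to obtain $\lambda\in\R^p$.

\emph{Step 3: first-order conditions.} Let $J=\{a:\sigma_a<1\}$ and $D=|J|$. Since $D\ge x(W)>j-1$, we have $D\ge j$. The derivative of $F$ in $\sigma_a$ is $\lambda_a+\mu+2\nu\sigma_a$. It is zero for $a\in J$ and nonnegative for the other $a\le q$. Hence
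\begin{equation}\label{eq:first}
\lambda_a<-\mu\quad(a\in J),\qquad\lambda_a\ge-\mu-2\nu\quad(\text{all }a).
\end{equation}

\emph{Step 4: second-order conditions.} Let $A$ be a skew-symmetric $q\times q$ matrix, let $B\in\R^{\delta\times q}$, and let $P$ be a symmetric $q\times q$ matrix supported on $J\times J$. Consider the curve
\[
W(\eta)=\exp\left(\eta\begin{bmatrix}A&-B^\top\\B&0\end{bmatrix}\right)\begin{bmatrix}\Sigma+\eta P\\0\end{bmatrix}e^{\eta A}.
\]
For small $|\eta|$ we have $0\prec\Sigma+\eta P\preceq I$. So the curve stays in $\Ball$, and its nuclear norm $\tr(\Sigma+\eta P)$ is affine in $\eta$. The top block of $W''(0)$ is
\[
A^2\Sigma+2A\Sigma A+\Sigma A^2-B^\top B\Sigma+2(AP+PA).
\]
The matrix $AP+PA$ is skew-symmetric, hence orthogonal to $\Lambda$. By \eqref{eq:deriv} and maximality,
\[
-2\sum_{a<b\le q}(\lambda_a+\lambda_b)(\sigma_a+\sigma_b)A_{ab}^2-\sum_{a\le q}\sum_{c\le\delta}\lambda_a\sigma_aB_{ca}^2+2\nu\|P\|_F^2\;\le\;\beta\Var_{i\sim z}\ip{G_i}{W'(0)}.
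\]
The left side is a diagonal quadratic form in $(A,B,P)$. It is positive definite on a subspace of dimension $N(\lambda)+\binom{D+1}2$, where the entry $B_{ca}$ accounts for the pair $(a,q+c)$. Since $W'(0)$ is linear in $(A,B,P)$, the right side vanishes on a subspace of codimension at most $k$. These two subspaces meet only at zero, so
\begin{equation}\label{eq:index}
\binom{D+1}2+N(\lambda)\le k.
\end{equation}

\emph{Step 5: summing over levels.} For $0<\tau<\mu$, \eqref{eq:first} gives $r(\tau)\ge D\ge j$. By \eqref{eq:index} and Lemmas~\ref{lem:levels} and~\ref{lem:count},
\[
u(\tau)-r(\tau)=p-2r(\tau)-s(\tau)\ge w_j-j.
\]
For $\mu\le\tau<\mu+2\nu$ we use $u-r\ge-q$, and for $\tau\ge\mu+2\nu$ we have $r=0$. Thus $\sum_a\lambda_a\ge\mu(w_j-j)-2\nu q$. Using \eqref{eq:first} once more,
\[
\ip GW=\sum_a\lambda_a-\sum_{a\in J}\lambda_a(1-\sigma_a)\ge\mu\bigl(w_j-j+x(W)\bigr)-2\nu q.
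\]
With \eqref{eq:sandwich}, this yields
\begin{equation}\label{eq:alt2}
\psi(\mu)\ge\phi(W)-\mu\bigl(x(W)-j+1\bigr)\ge\mu(w_j-1)-2\nu q-\frac{\log m}\beta.
\end{equation}

Finally, let $\beta\to\infty$ and $\nu\to0$ along a sequence. One of \eqref{eq:alt1} and \eqref{eq:alt2} holds infinitely often, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}(a) and of the upper bound in (b)]
In case (a) we have $d=0$, and Lemma~\ref{lem:face} gives $\go=\gamma$.

In case (b), fix $1\le j\le d$. The function $\psi$ is continuous and nonincreasing, $\psi(0)=\gamma>0$, and $w_j>1$. So there is a unique $\mu_*>0$ with $\psi(\mu_*)=\mu_*(w_j-1)$. For $\mu>\mu_*$ we have $\psi(\mu)<\mu(w_j-1)$, and therefore $\psi(\mu)=\gamma_{j-1}$ by Lemma~\ref{lem:dichotomy}. Continuity gives $\gamma_{j-1}=\mu_*(w_j-1)$.

Testing $\psi$ with a matrix that attains $\gamma_j$ shows that $\psi(\mu_*)\ge\gamma_j-\mu_*$, that is, $\mu_*\ge\gamma_j/w_j$. Hence
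\[
\gamma_{j-1}\ge\Bigl(1-\frac1{w_j}\Bigr)\gamma_j.
\]
Apply this for $j=d,\dots,1$, starting from $\gamma_d=\gamma$.
\end{proof}

\subsection{Lower Bounds in Theorem~\ref{thm:price} and Proof of Corollary~\ref{cor:price}}\label{app:lower}

For integers $1\le j\le b<q$, split the rows of $W\in\R^{p\times q}$ into groups of sizes $b+\delta$ and $q-b$. Split the columns into groups of sizes $j$, $b-j$ and $q-b$:
\begin{equation}\label{eq:blocks}
W=\begin{bmatrix}X&*&*\\Y&*&Z\end{bmatrix}.
\end{equation}
If $W\in\St$, then $W^\top W=I$ and $WW^\top\preceq I$ give
\begin{equation}\label{eq:blockrel}
X^\top X+Y^\top Y=I_j,\qquad YY^\top+ZZ^\top\preceq I_{q-b}.
\end{equation}

\begin{lemma}\label{lem:example}
If $1\le j\le b$, $j+b\le q$ and $j(b+\delta)\le k$, there are gradients with $\gamma\ge q-b$ and $\go\le q-b-j$.
\end{lemma}

\begin{proof}
The space of blocks $X$ has dimension at most $m-1$. It therefore contains matrices $V_1,\dots,V_m$ whose convex hull includes its unit spectral ball: take the vertices of a large simplex, repeated if necessary. Then $\min_i\ip{V_i}X\le-\nuc X$ for every $X$. Define the gradients by
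\[
\ip{G_i}W=\tr Z+\ip{V_i}X.
\]
The matrix with $Z=I$ and zeros elsewhere has margin $q-b$.

Now let $W\in\St$. By \eqref{eq:blockrel}, the eigenvalues of $I-YY^\top$ are the $j$ squared singular values of $X$, together with $q-b-j$ ones. Since $ZZ^\top\preceq I-YY^\top$, we get $\tr Z\le\nuc Z\le q-b-j+\nuc X$. Thus $\phi(W)\le q-b-j$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:price}(b) and of (c)]
Let $k\le p-1$ and $1\le j\le d$, and take $b=\lfloor k/j\rfloor-\delta$. Then $b\ge j$ because $j(j+\delta)\le k$. Also $j+b\le q$ because $j+k/j\le k+1\le p$. Lemma~\ref{lem:example} gives
\[
\pi\ge\frac j{q-b}=\frac j{p-\lfloor k/j\rfloor}.
\]
For (c), apply Lemma~\ref{lem:example} with $j=1$ and $b=q-1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
(i) The upper bound in (b) is less than one. For $p=q$ and $m\in\{3,5\}$ we use the bound for $m+1$ tasks, which is available unless $p=m+1$. Part (c) gives the converse.

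(ii) Here $\delta\ge q$, so $2(2+\delta)>p>k$ and $d=1$. Both bounds in (b) equal $1/(p-k)$.

(iii) The terms $j=1$ and $j=d$ of the lower bound give $\pi\ge\pi_0$. By Lemma~\ref{lem:count},
\[
\pi\le\sum_{j=1}^d\frac1{w_j}\le\frac1{p-k}+\frac{2(d-1)}{p-1}\le3\pi_0.
\]

(iv) We have $\pi\ge d/n$. Replacing $m\in\{3,5\}$ by $m+1$ does not change $d$, so it suffices to show that $\sum_j1/w_j\le(1+o(1))d/n$. Passing to subsequences, we may assume that $m=o(n)$ or that $m\ge cn$ for some $c>0$.

In the first case $w_j=(1-o(1))n$ uniformly in $j$. In the second case $d$ has order $\sqrt n$, so $1/w_1=o(n^{-1/2})=o(d/n)$. For $j\ge2$ we have $w_j/n\ge1-1/j-(\sqrt n+1)/(2n)$. Hence the ratios $n/w_j$ are bounded, and they are at most $1+o(1)$ once $j\ge\sqrt d$. Summing over $j$ completes the proof.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:landscape} and~\ref{thm:conv}}\label{app:landscape}

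\begin{lemma}\label{lem:theta}
Let $m\le p-1$. Then $\theta\le\max\{2/(p-m+1),\,8\sqrt m/p\}$. If $m\ge\delta+2$, then $\theta\le12\pi$. If $p\ge7$ and $m\le p-2$, then $\theta<1$.
\end{lemma}

\begin{proof}
Let $(r,s)$ be admissible in \eqref{eq:theta}. If $r=1$, then $s\le k$ and the ratio is at most $2/(p-k)$. If $r\ge2$, then $s\le k/2\le p/2$ and the ratio is at most $4r/p$. In that case $r^2/4\le\binom r2\le k$, which gives the first claim.

We also have $r\le2d+1$, since otherwise $\binom r2+r\delta\ge(d+1)(d+1+\delta)>k$. For $d\ge1$ this gives $\theta\le\max\{2/(p-k),12d/p\}$, which is at most $12\pi$ by the lower bound of Appendix~\ref{app:lower}.

Finally, \eqref{eq:identity} gives $2r+s\le\max\{k+2,6\}$. This is less than $p$ under the last hypothesis, so $2r<p-s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:landscape}]
Let $z=z(Q)$ and $G=G(z)$, so that $\gamma\le\nuc G\le H$. By \eqref{eq:deriv},
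\[
h_S'(0)=\ip{GQ^\top}S,\qquad h_S''(0)=\ip{GQ^\top}{S^2}-\beta V(S),\qquad V(S)=\Var_{i\sim z}\ip{G_iQ^\top}S.
\]

\emph{Reduction to eigenvalues.} Extend the columns of $Q$ to an orthonormal basis. In this basis $GQ^\top=\bigl[\begin{smallmatrix}X&0\\Y&0\end{smallmatrix}\bigr]$. Let $M=\frac12(X+X^\top)\oplus0$. The first-order condition says that the skew part of $GQ^\top$ has Frobenius norm at most $\zeta$, that is,
\[
\bigl\|\tfrac12(X-X^\top)\bigr\|_F^2+\tfrac12\|Y\|_F^2\le\zeta^2.
\]
So $GQ^\top-M$ has Frobenius norm at most $\sqrt2\zeta$. Its rank is at most $q$, so its nuclear norm is at most $\sqrt{2q}\,\zeta\le q\zeta$.

Let $\bar\lambda\in\R^p$ be the eigenvalues of $M$. At least $\delta$ of them vanish, their sum is $\ip GQ$, and $\nuc G-q\zeta\le\sum_a|\bar\lambda_a|\le H$. The second-order condition gives $\ip M{S^2}\le3\zeta\|S\|_F^2+\beta V(S)$. In an eigenbasis of $M$ this reads
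\begin{equation}\label{eq:second}
-\sum_{a<b}(\bar\lambda_a+\bar\lambda_b+6\zeta)S_{ab}^2\le\beta V(S).
\end{equation}

Set $\lambda_a=\bar\lambda_a$ if $\bar\lambda_a\ge0$, and $\lambda_a=\min\{\bar\lambda_a+6\zeta,0\}$ otherwise. Then $\lambda$ has at least $\delta$ zeros, and
\begin{equation}\label{eq:approx}
\ip GQ\ge\sum_a\lambda_a-6q\zeta,\qquad\nuc G-7q\zeta\le\sum_a|\lambda_a|\le H.
\end{equation}
If $\lambda_a+\lambda_b<0$, then one of the two entries was raised by exactly $6\zeta$ and the other was not lowered. Hence $\bar\lambda_a+\bar\lambda_b+6\zeta\le\lambda_a+\lambda_b<0$.

\emph{Part (i).} The left side of \eqref{eq:second} is positive definite on a subspace of dimension $N(\lambda)$, while $V$ vanishes on a subspace of codimension at most $k$. Thus $N(\lambda)\le k$. By Lemma~\ref{lem:levels}, at each level either $r=0$ or $(r,s)$ is admissible in \eqref{eq:theta}. In both cases $2r\le\theta(u+r)$, so $u-r\ge(1-\theta)(u+r)$. Integrating and using \eqref{eq:approx},
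\[
\ip GQ\ge(1-\theta)\nuc G-13q\zeta.
\]
Now apply \eqref{eq:sandwich} and $\nuc G\ge\gamma$.

\emph{Part (ii).} Let $S^{ab}=e_ae_b^\top-e_be_a^\top$ in the eigenbasis. For every $C\in\R^{p\times p}$ we have $\sum_{a<b}\ip C{S^{ab}}^2\le2\|C\|_F^2$. Apply \eqref{eq:second} to each $S^{ab}$ with $\lambda_a+\lambda_b<0$ and add the results. Lemma~\ref{lem:levels} gives
\[
\int r(r-1+s)=\sum_{a<b}(\lambda_a+\lambda_b)_-\le2\beta\sum_iz_i\|G_i\|_F^2\le2\beta H^2.
\]
At every level,
\[
r\le\frac{Ru}{p-1}+\frac{r(r-1+s)}{R+\delta}.
\]
Indeed, if $r\ge R+1$, then $r-1+s\ge R+\delta$. If $r\le R$, then $r(p-1)=ru+r(r-1+s)\le Ru+r(r-1+s)$, and $R+\delta\le p-1$. Since $\int u\le H$, integration yields
\[
\sum_a|\lambda_a|-\sum_a\lambda_a=2\int r\le\frac{2RH}{p-1}+\frac{4\beta H^2}{R+\delta}.
\]
Combine this with \eqref{eq:approx} and \eqref{eq:sandwich}.

\emph{Number of steps.} Let $\|S\|_F=1$ and $y_i(\eta)=\ip{G_i}{e^{\eta S}Q}$. Each $y_i$ and all its derivatives are bounded by $H$. With moments taken under the weights at $\eta$,
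\[
h_S''=\mathbb Ey''-\beta\Var y',\qquad h_S'''=\mathbb Ey'''-3\beta\operatorname{Cov}(y',y'')+\beta^2\,\mathbb E(y'-\mathbb Ey')^3.
\]
Both are bounded in absolute value by $H+3\beta H^2+2\beta^2H^3=K$. By Taylor's theorem, a gradient step increases $f$ by at least $\zeta^2/(2K)$. A curvature step increases it by at least $\zeta^3/(2K^2)-\zeta^3/(6K^2)$. Since $\zeta\le K$, each gain is at least $\zeta^3/(3K^2)$. The values of $f$ on $\St$ lie in an interval of length $2H$, which gives the bound. The stopping test is exactly $\zeta$-criticality, because $h_S'(0)=\ip\Omega S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
At each iterate, run Algorithm~\ref{alg} with any $H\ge\max\{\zeta,\max_i\nuc{G_i}\}$. The parameters give $e=\kappa\epsilon/2$, so $\phi(Q_t)\ge\kappa\gamma-\kappa\epsilon/2$ by Theorem~\ref{thm:landscape}(i). If the method stops, then $\gamma<\epsilon$. Otherwise, with $\alpha=\kappa\epsilon/(2L)$, smoothness gives for every $i$
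\[
\ell^i(\Theta_{t+1})\le\ell^i(\Theta_t)-\alpha\phi(Q_t)+\frac{L\alpha^2}2\le\ell^i(\Theta_t)-\frac{\kappa^2\epsilon^2}{8L}.
\]
Summing for the task that attains $\Gamma$ bounds the number of updates.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:many}}\label{app:many}

\emph{Upper bound.} A maximizer of $f$ on $\St$ is $0$-critical. Theorem~\ref{thm:landscape}(ii) with $\beta=\sqrt{(R+\delta)\log m}/(2H)$ gives
\[
\gamma-\go\le H\left(\frac{2R}{p-1}+4\sqrt{\frac{\log m}{R+\delta}}\right).
\]
If $\mathcal E=1$, use the trivial bound $2H$. If $\mathcal E=(\log m/\delta)^{1/2}$, take $R=0$.

In the remaining case, $\mathcal E=(\log m/p)^{1/3}<1$ and $\delta<p\mathcal E$. Also $p\mathcal E\ge(4\log2)^{1/3}>1$. Choose $R$ so that $R+\delta=\min\{p-1,\lceil p\mathcal E\rceil\}$. Then $0\le R\le q-1$, $R\le2p\mathcal E$ and $R+\delta\ge p\mathcal E/2$. The bound is at most $(8+4\sqrt2)H\mathcal E\le14H\mathcal E$.

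\emph{Lower bound.} Let $b=\lceil\mathcal Eq/4\rceil<q$, and use the blocks \eqref{eq:blocks} with $j=b$. Let $h=\lfloor\log_5\sqrt m\rfloor$. Since $m\ge32$, we have $h\ge1$ and $h\ge(\log m)/7$. Divide the $b+\delta$ rows of $X$ into $g=\lceil(b+\delta)/h\rceil$ groups of at most $h$ rows. The unit sphere on each group has a $\frac12$-net of at most $5^h$ points, by the usual volume argument. For every net point $v$ and every $c\le b$, introduce a task with
\[
\ip{G_{v,c}}W=\frac H2\left(\frac{\tr Z}{q-b}+v^\top Xe_c\right).
\]
There are at most $p^2\sqrt m\le m$ such tasks, and we repeat one to reach $m$. Each gradient has nuclear norm at most $H$. Taking $Z=I$ and zeros elsewhere shows that $\gamma\ge H/2$.

Let $W\in\St$, and let $\omega$ be the largest Euclidean norm of a column of $X$ restricted to one group. Some task has $v^\top Xe_c\le-\omega/2$. By \eqref{eq:blockrel},
\[
\|X\|_F^2+\|Y\|_F^2=b,\qquad\tr Z\le\tfrac12\bigl(q-b+\|Z\|_F^2\bigr)\le q-b-\tfrac12\|Y\|_F^2.
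\]
Consequently
\[
\gamma-\phi(W)\ge\frac H4\left(\frac{\|Y\|_F^2}q+\omega\right).
\]
If $\|Y\|_F^2\ge b/2$, this is at least $H\mathcal E/32$. Otherwise $\|X\|_F^2\ge b/2$, and so $\omega^2\ge1/(2g)$. Each of $1$, $\mathcal Ep$ and $\delta$ is at most $(\log m)/\mathcal E^2$. Therefore
\[
g\le1+\frac{7(1+\mathcal Ep+\delta)}{\log m}\le\frac{22}{\mathcal E^2},
\]
and $\gamma-\phi(W)\ge H\mathcal E/(4\sqrt{44})\ge H\mathcal E/32$. \qed

\subsection{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

We reduce from positive one-in-three satisfiability, which is NP-complete \cite[problem LO4]{gj}. Given $T$ triples in $[N]$, it asks for $s\in\{\pm1\}^N$ with $s_a+s_b+s_l=-1$ for every triple $(a,b,l)$. Add unused variables so that $N$ is a perfect square. Let $n$ be the least integer with $n>N$ and $n^c\ge N+2T+1$, and let $\xi=1/(100N)$.

For an $n\times n$ matrix $W$, let $v$ be its first column and $t=W_{nn}$. The tasks are the following linear forms in $W$:
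\begin{align*}
&(1+\xi)t\pm\sqrt Nv_a&&(a\le N),\\
&t/2\pm\bigl(\sqrt N(v_a+v_b+v_l)+t\bigr)&&(\text{each triple}),\\
&\xi t/n^2+v_a&&(N<a\le n),\\
&\xi t/n^2-\textstyle\sum_{a>N}v_a.
\end{align*}
There are $n+N+2T+1\le n+n^c$ of them. After clearing denominators, their coefficients are polynomially bounded integers.

Take the last column equal to $e_n$, set $v_a=-1/(3\sqrt N)$ for $a\le N$, and put zeros elsewhere. This matrix lies in $\Ball$ and makes all forms positive, so $\gamma>0$. If $s$ is a solution, the columns $v=(s/\sqrt N,0)$ and $e_n$ extend to an orthogonal matrix with positive margin.

Conversely, suppose that an orthogonal matrix has positive margin. The first family gives $0<t\le1$ and $Nv_a^2\le1+3\xi$ for $a\le N$. The last two families give $|v_a|\le\xi/n$ for $a>N$, so $\sum_{a\le N}v_a^2\ge1-\xi$. Hence, for each $a\le N$,
\[
Nv_a^2\ge N(1-\xi)-(N-1)(1+3\xi)\ge0.96.
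\]
Thus $\sqrt Nv_a$ is within $0.04$ of $s_a=\operatorname{sign}(v_a)$, and $t\ge0.96/1.01>0.95$. The second family now gives $|s_a+s_b+s_l+1|\le0.5+0.12+0.05<1$ for every triple, so $s$ is a solution. \qed

\section{Limitations}

When $d\ge2$, the two bounds in Theorem~\ref{thm:price}(b) do not coincide, and we do not know the exact price. We also leave open whether common descent is always possible for three tasks on a $4\times4$ layer and for five tasks on a $6\times6$ layer. The lower bound of Theorem~\ref{thm:many} is proved only for $m\ge2p^4$. Algorithm~\ref{alg} uses all task gradients and occasional second-order steps, and its guarantee is $\theta$ rather than $\pi$. We have not studied stochastic gradients or evaluated the algorithm in training.

\end{document}
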